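# Decentralized Linearly Solvable Markov Games with Bounded Controls Are Approximable in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a linearly solvable Markov game (LMG), a controller and an adversary reshape a passive policy at Kullback–Leibler costs. The existing theory has one controller, who sees the state. We replace it by a team of agents with private partial observations and unlimited memory, facing a fully informed adversary. We assume that the model is finite, that each agent sees its own realized input and has a passive policy determined by its own observation, and that the ranges of the agents' log-shifts sum to $B<\infty$. We assume no mixing, observability or information sharing. We prove that the long-run average value exists, and that time-invariant controllers using the last $O(\varepsilon^{-2}\log|\mathcal X|)$ steps come within $\varepsilon B$ of it. For an explicit model of size $n$, they can be computed in time $n^{O(\varepsilon^{-2}\log n)}$. The memory bound is optimal up to a constant. For small fixed $\varepsilon$, the exponent $\log n$ is optimal under the Strongish Planted Clique Hypothesis. If the adversary's price exceeds its LMG level by any fixed factor, approximation becomes NP-hard. With unbounded shifts, approximation is undecidable in general, but takes polynomial time at fixed relative accuracy under a fixed two-sided mixing condition.**

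## I. Introduction

Linearly solvable control looks for problems in which the choice of control cost removes the main obstacle to computation [2], [3]. Dvijotham and Todorov [1] found such a class among zero-sum games. In their *Linearly Solvable Markov Games* (**LMGs**), a controller shifts a passive distribution of inputs and an adversary shifts it again. The two costs are balanced so that the Bellman–Isaacs equation is linear for arbitrary stochastic dynamics. Their purpose was the efficient design of robust controllers.

That result needs a single controller who sees the state. Robust controllers usually have to work from sensors, and often there are several controllers that cannot communicate. In ordinary stochastic control these two changes are very costly. The optimal average cost of a partially observed MDP cannot be approximated by any algorithm [4], and decentralized control is NEXP-complete even over a finite horizon [5]. The approximation schemes known to us therefore assume informative sensors, forgetful dynamics or shared information.

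We show that **LMGs** with bounded shifts need none of these assumptions. We do require that each agent sees its own realized input, and that its passive policy depends only on its own observation. The results are as follows.

- A convex program of quasi-polynomial size gives a controller that is nearly optimal among *all* history-dependent decentralized controllers (section III).
- A single local learning rule, which knows neither the dynamics nor the state cost, attains the value in every such game (section IV).
- The bound on the shifts can be replaced by a mixing condition (section V).
- The memory bound is tight, and the running time is tight under a planted clique hypothesis. A weaker adversary makes the problem NP-hard. Without bounded shifts or mixing, it is undecidable (section VI).

Thus, unless NP has quasi-polynomial algorithms, the balance of costs found in [1] is the exact boundary of quasi-polynomial approximability in this family of games.

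## II. Background and Notation

### A. Notation

All state, input and observation sets are finite, and logarithms are natural. For a distribution $p$ and a positive function $f$, let $p\otimes f$ be the distribution proportional to $pf$. As in [1], $\Psi_p[\phi]=\log \mathrm E_p[e^\phi]$. We write $I$ for mutual information and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Games are given by explicit tables of rational numbers, indexed by states and joint inputs. Their total bit length is $n$.

### B. Markov Games with Average Cost

A team minimizes and an adversary maximizes. Let $J_T$ be the expected cost of the first $T$ steps, divided by $T$.

- A team strategy *guarantees* $a$ if $\limsup_T\sup J_T\le a$, where the supremum is over adversary strategies.
- An adversary strategy *guarantees* $a$ if $\liminf_T\inf J_T\ge a$, where the infimum is over team strategies.

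The game has *value* $v$ if, for every $\eta>0$, the team can guarantee $v+\eta$ and the adversary can guarantee $v-\eta$.

We use the minimax theorem in the following form [24]. For a continuous convex–concave function on a product of convex sets, one of them compact, infimum and supremum may be exchanged.

## III. Decentralized Linearly Solvable Markov Games

**Definition 1.** A *decentralized* **LMG** has a state space $\mathcal X$, an initial law $\mu$, and agents $i=1,\dots,N$. Agent $i$ has an input set $\mathcal U_i$, an observation $y^i=o_i(x)$, a strictly positive passive policy $\Pi_i(\cdot|y^i)$ on $\mathcal U_i$, and an *authority* $B_i\in[0,\infty]$. Let $\mathcal U=\prod_i\mathcal U_i$ and $B=\sum_iB_i$, and let $\mathcal Y$ be the set of joint observations of states. The dynamics $\mathbb P(x'|x,u)$ and the cost $\ell(x,u)$ are arbitrary. The adversary has a *price* $\theta>0$.

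Step $t$ is played as follows.

- Agent $i$ knows only $h^i_t=(y^i_0,u^i_0,\dots,y^i_{t-1},u^i_{t-1},y^i_t)$. It picks a real-valued *shift* $\phi^i_t:\mathcal U_i\to[0,B_i]$, giving the policy $\pi^i_t=\Pi_i(\cdot|y^i_t)\otimes e^{\phi^i_t}$.
- The adversary sees the whole past, the current state and the current shifts. It may randomize. It replaces $\pi_t=\prod_i\pi^i_t$ by any distribution $q_t$ on $\mathcal U$.
- The input is $u_t\sim q_t$, and the next state is $x_{t+1}\sim\mathbb P(\cdot|x_t,u_t)$.

The team pays
$$\ell(x_t,u_t)+\sum_i\mathrm{KL}\big(\Pi_i(\cdot|y^i_t)\,\|\,\pi^i_t\big)-\theta\,\mathrm{KL}(q_t\,\|\,\pi_t).$$

The game of [1] has $N=1$, $o_1(x)=x$, $\theta=1$ and $B=\infty$. Noisy sensors are modeled by putting their readings in the state. An agent of authority zero is a disturbance channel. We take team strategies to be deterministic. The adversary's guarantees below hold uniformly over these, so they also hold against teams with shared randomness.

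Let $\Pi(u|x)=\prod_i\Pi_i(u^i|o_i(x))$. By lemma 1, expected costs do not change if the stage cost is replaced by
$$\ell(x_t,u_t)-\theta\,\mathrm{KL}\big(q_t\,\|\,\Pi(\cdot|x_t)\big)+\sum_i g_i(\phi^i_t;y^i_t,u^i_t),\tag{1}$$
where
$$g_i(\phi;y,a)=\theta\phi(a)+(1-\theta)\Psi_{\Pi_i(\cdot|y)}[\phi]-\mathrm E_{\Pi_i(\cdot|y)}[\phi].$$
We use (1) from now on. When $\theta\le1$, $g_i$ is convex in $\phi$.

Fix a window length $L\ge0$ and define the extended state
$$z_t=(y_{t-L},u_{t-L},\dots,y_{t-1},u_{t-1},x_t)\in\mathcal Z=(\mathcal Y\times\mathcal U)^L\times\mathcal X,$$
with fixed padding at negative times. Write $\tilde{\mathbb P}$ for its transition kernel and $\tilde\mu$ for its initial law. The *context* $c_i(z_t)$ consists of agent $i$'s last $L$ observations and inputs, together with its current observation. A *window-$L$ controller* $\phi$ assigns a fixed shift $\phi_i(c)$ to every context of every agent.

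For $m\ge0$ on $\mathcal Z\times\mathcal U$, put
$$\bar m(z)=\sum_um(z,u),\qquad (Dm)(z')=\bar m(z')-\sum_{z,u}m(z,u)\tilde{\mathbb P}(z'|z,u).$$
We use the polytope of long-run frequencies from the theory of multichain MDPs [14]:
$$F_L=\{m\ge0:\ Dm=0,\ \ \bar m+D\xi=\tilde\mu\text{ for some }\xi\ge0\}.$$
Its members are probability distributions, since $D\xi$ sums to zero. With $m(u|z)=m(z,u)/\bar m(z)$, define
$$\begin{aligned}
R(m)&=\mathrm E_m\Big[\ell(x,u)-\theta\log\frac{m(u|z)}{\Pi(u|x)}\Big],\\
\Lambda(\phi,m)&=R(m)+\sum_i\mathrm E_m\big[g_i(\phi_i(c_i(z));o_i(x),u^i)\big].
\end{aligned}$$
For $\theta\le1$, $\Lambda$ is continuous, convex in $\phi$ and concave in $m$. So we may define
$$v_L=\inf_\phi\max_{m\in F_L}\Lambda(\phi,m)=\max_{m\in F_L}\inf_\phi\Lambda(\phi,m).\tag{2}$$

**Theorem 1.** *Every decentralized* **LMG** *with $0<\theta\le1$ and $B<\infty$ has a value $v$. The best guarantee of a window-$L$ controller is $v_L$, and*
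$$v\le v_L\le v+\varepsilon_L,\qquad \varepsilon_L=\theta B\sqrt{\frac{\log|\mathcal X|}{2(L+1)}}.\tag{3}$$
*If $B>0$ and $0<\varepsilon<1$, then a number within $\varepsilon B$ of $v$, and a window controller guaranteeing $v+\varepsilon B$, can be computed in time*
$$n^{O(\varepsilon^{-2}\log(2|\mathcal Y||\mathcal U|))}.$$

*Proof:* By lemma 2, the best guarantee of a window controller $\phi$ is $\max_{F_L}\Lambda(\phi,\cdot)$. The infimum in (2) is over a compact set, so the team can guarantee $v_L$. We show that the adversary can guarantee $v_L-\varepsilon_L$ against agents with unlimited memory.

*The adversary's strategy.* Let $m$ attain the maximum on the right of (2). Let $\mathbb M$ be the law of the chain with $z_0\sim\bar m$, $u_t\sim m(\cdot|z_t)$ and transitions $\tilde{\mathbb P}$. This chain is stationary because $Dm=0$.

By lemma 2, the adversary can steer the system so that $z_\tau\sim\bar m$ at a randomized stopping time $\tau$ of finite mean. From then on it plays in blocks of $K=L+1$ steps. At the start of a block, in state $x$, it discards the true window and privately draws a fictitious extended state from $\bar m(\cdot|x)$. During the block it plays $q=m(\cdot|z)$, updating this $z$ with the actual inputs and states. The strategy never looks at the shifts.

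Given the whole past and the starting state $x$, a block has law $\mathbb M(\cdot|x_0=x)$. By stationarity and induction, the starting state of every block has the law of $x_0$ under $\mathbb M$. Hence the first two terms of (1) have expectation $R(m)$ at every step of every block.

*The cost of one agent.* Fix an agent $i$ and a block, and number the steps of the block $0,\dots,L$. Define
$$f_i(y,p)=\min_{\phi\in[0,B_i]^{\mathcal U_i}}\ \sum_ap(a)\,g_i(\phi;y,a).$$
This function is concave in $p$. As a function of $a$, $g_i$ ranges over an interval of length at most $\theta B_i$. Therefore
$$|f_i(y,p)-f_i(y,p')|\le\theta B_i\,\mathrm{TV}(p,p').\tag{4}$$

Let $H_t=(y^i_0,u^i_0,\dots,y^i_t)$ be the agent's history within the block. Consider three conditional laws of $u^i_t$ under $\mathbb M$:
$$p_t\ \text{ given }(x_0,H_t),\qquad p'_t\ \text{ given }H_t,\qquad p''_t\ \text{ given }c_i(z_t).$$
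Condition on $\tau$, on everything before the block, and on $x_0$. The agent's shift is then a function of $H_t$, and the law of $u^i_t$ given $H_t$ is $p_t$. So, whatever strategy the agent uses, its term in (1) has expectation at least $\mathrm E f_i(y^i_t,p_t)$.

The chain rule for mutual information gives
$$\sum_{t=0}^L\mathrm E\,\mathrm{KL}(p_t\|p'_t)=\sum_{t=0}^LI(x_0;u^i_t\mid H_t)\le I(x_0;H_L,u^i_L)\le\log|\mathcal X|.$$
By (4), Pinsker's inequality and the Cauchy–Schwarz inequality,
$$\sum_{t=0}^L\mathrm Ef_i(y^i_t,p_t)\ge\sum_{t=0}^L\mathrm Ef_i(y^i_t,p'_t)-\theta B_i\sqrt{K\log|\mathcal X|/2}.\tag{5}$$

For $t\le L$, $H_t$ is a function of $c_i(z_t)$, so $p'_t=\mathrm E[p''_t|H_t]$. Since $y^i_t$ is part of $H_t$, concavity gives
$$\mathrm Ef_i(y^i_t,p'_t)\ge\mathrm Ef_i(y^i_t,p''_t).\tag{6}$$
By stationarity, the right side of (6) is the minimum over $\phi_i$ of agent $i$'s term in $\Lambda(\phi,m)$.

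*Summing up.* Add (5) and (6) over the agents. Every block has expected cost at least
$$K\min_\phi\Lambda(\phi,m)-\theta B\sqrt{K\log|\mathcal X|/2}=K(v_L-\varepsilon_L).$$
The costs (1) are bounded. The first $T$ steps and the first $\lfloor T/K\rfloor$ blocks differ in at most $2\tau+K$ steps. So $J_T\ge v_L-\varepsilon_L-O(1/T)$, uniformly over team strategies. Since $\varepsilon_L\to0$, the value exists and satisfies (3).

Finally, take $L=\lceil2\varepsilon^{-2}\log|\mathcal X|\rceil$, so that $\varepsilon_L\le\varepsilon B/2$. Solve (2) to accuracy $\varepsilon B/2$ by lemma 3. The time bound follows from $|\mathcal Z|=|\mathcal X|(|\mathcal Y||\mathcal U|)^L$. ■

### A. Interpretation of the Result

Take $\theta=1$. Then $g_i$ has mean zero whenever agent $i$'s input follows its passive policy. The agent is in effect placing a fair bet on its own input. The adversary escapes these bets by being *stealthy*, that is, by making each agent's inputs look passive given what that agent knows.

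With full observation and $B=\infty$, stealth in (2) forces $m(u|z)=\Pi(u|x)$. What remains is the evaluation of the passive policy, which is the linear problem of [1]. With partial observation the adversary has more freedom, but stealth is still a set of linear constraints on $m$.

A short window suffices because the adversary can restart from the current state. The older past then tells an agent at most $\log|\mathcal X|$ nats about the next block. This estimate is applied to each agent separately, so beliefs about other agents' beliefs never enter.

### B. Implications

**Running time:** Since $|\mathcal Y|\le|\mathcal X|$, the time is always $n^{O(\varepsilon^{-2}\log n)}$. For fixed joint alphabets $\mathcal Y$ and $\mathcal U$, it is $n^{O(\varepsilon^{-2})}$. The exponent does not depend on the magnitude of $\ell$ or on a mixing time.

**Finite horizon:** The error bound $\varepsilon_L$ also holds for $J_T$ at every horizon $T$, with time-varying window controllers. To see this, replace $F_L$ by the flows $(m_t)_{t<T}$ starting from $\tilde\mu$, and replace $\Lambda$ by its time average. In the proof, omit the steering and redraw the window from $\bar m_t(\cdot|x)$ at multiples of $K$. The first block incurs no loss in (5), because there each agent knows only $H_t$. There are at most $T/K$ further blocks, and each loses at most $K\varepsilon_L$.

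**Risk-sensitive control:** Suppose that the initial state is fixed and that all noise enters through the inputs, so that $\mathbb P$ is deterministic. The Gibbs variational formula on paths gives
$$\sup J_T=\frac\theta T\log\mathrm E_\pi\exp\Big(\frac1\theta\sum_{t<T}\Big[\ell(x_t,u_t)+\sum_i\mathrm{KL}(\Pi_i\|\pi^i_t)\Big]\Big).$$
Theorem 1 then applies to a decentralized risk-sensitive problem with no adversary.

### C. Relationship to Previous Work

The proof builds on two earlier ideas. Dvijotham, Fazel and Todorov [6] showed that sufficient risk aversion makes finite-horizon policy optimization convex, for Gaussian input noise and fixed features. The convexity of (1) is the discrete counterpart of their observation. Convexity alone leaves a program with one variable for every history.

Sharan, Kakade, Liang and Valiant [7] used the $\log|\mathcal X|$ information bound to show that a fixed hidden Markov model can be predicted from a short window. Related bounds on the value of hidden information go back to Aumann and Maschler [8]. In our setting the process is chosen by an opponent of the controller. The restart construction turns a dual solution of the window program into a strategy that works against all decentralized controllers.

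For ordinary objectives, finite windows are known to be nearly optimal under filter stability [11]. Quasi-polynomial finite-horizon planning is known under observability [9], and for several agents under observability with information sharing [10]. Chatterjee, Lurie, Saona and Ziliotto [12] approximate the long-run value of hidden stochastic games under a Doeblin condition. Renault [13] proves that the value exists in two-player games where an informed player controls the transitions. These works allow other payoffs, so theorem 1 does not contain them. It uses the **LMG** costs to dispense with conditions on dynamics, sensors and communication.

## IV. Optimal Control without a Model

After each step, agent $i$ knows its entire loss function $g_i(\cdot;y^i_t,u^i_t)$. It can therefore run online convex optimization over contexts of growing length, in the manner of universal prediction [16].

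**Theorem 2.** *Let $0<\theta\le1$ and $B<\infty$. Each agent has a strategy, depending only on its own alphabets, $\Pi_i$, $B_i$ and $\theta$, such that these strategies together guarantee exactly $v$ in every decentralized* **LMG** *with those data.*

*Proof:* Epoch $0$ starts at time $0$, and epoch $k\ge1$ starts at time $2^{k^2}$. In epoch $k$, agent $i$ runs a fresh copy of projected online gradient descent for each window-$k$ context, on the losses $g_i(\cdot;y^i_t,u^i_t)$.

These losses are convex on a bounded box, and their gradients have norm at most $2$. By Zinkevich's theorem [15], a copy used $s$ times has regret at most $A\sqrt s$ against every fixed shift, on every sequence. Here $A$ depends only on the box.

There are $2^{O(k)}$ contexts in epoch $k$, and by time $T$ we have $k\le\sqrt{\log_2T}$. By the Cauchy–Schwarz inequality, the regrets of all copies sum to at most $T^{1/2+o(1)}$.

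Fix an optimal window-$L$ controller $\phi$. It is also a window-$k$ controller for every $k\ge L$. Hence, uniformly over paths,
$$\sum_{t<T}g_i(\phi^i_t;y^i_t,u^i_t)\le\sum_{t<T}g_i(\phi_i(c_i(z_t));y^i_t,u^i_t)+o(T).$$
The learners' shifts are functions of the history. So any law of $(x_t,q_t,u_t)_t$ that an adversary produces against the learners can also be produced against $\phi$. By (1), the learners guarantee $v_L$. This holds for every $L$, and $v_L\to v$. ■

The rule never looks at $\ell$. Its optimality is a statement about the worst case, and it promises no improvement over the passive policy when the adversary is absent.

## V. Unbounded Shifts

We now take $\theta=1$ and every $B_i=\infty$, as in [1]. Let $\Delta=\max\ell-\min\ell$.

**Theorem 3.** *Let $\theta=1$ and all $B_i=\infty$. Suppose that, for some distribution $\nu$ and some $\kappa\in(0,1]$,*
$$\kappa\,\nu(x')\le\mathbb P(x'|x,u)\le\nu(x')/\kappa\quad\text{for all }x,u,x'.$$
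*Then the value exists, window-$L$ controllers can guarantee any number above $v_L$, and*
$$v\le v_L\le v+\frac{\Delta}{\kappa^2(L+1)}.$$
*If $\Delta>0$ and $0<\varepsilon<1$, the value can be computed to within $\varepsilon\Delta$ in time $n^{O(1/(\kappa^2\varepsilon))}$.*

*Proof:* The claim about window controllers is lemma 2.

Consider $T$-step adversary strategies that ignore the shifts. Call one *stealthy from* an initial law $\rho$ if each $u^i_t$ has conditional law $\Pi_i(\cdot|y^i_t)$ given $h^i_t$. Against such a strategy, every term $g_i$ has mean zero. Let $W_T(\rho)$ be the supremum, over these strategies, of $\mathrm E\sum_{t<T}[\ell-\mathrm{KL}(q_t\|\Pi)]$. Put
$$a_T=\sup_\rho W_T(\rho),\qquad s_T=\sup_{\rho\le\nu/\kappa}W_T(\rho),\qquad b_T=\min_xW_T(\delta_x).$$

Delete the first step of a stealthy strategy, treating that step as private randomness. What remains is stealthy from the law of $x_1$, by the tower property. That law is at most $\nu/\kappa$. Hence
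$$a_{T+1}\le\max\ell+s_T.\tag{7}$$

Next fix $x_0$ and $\rho\le\nu/\kappa$. Let the adversary play passively for one step and then raise a private flag with probability $\kappa^2\rho(x_1)/\mathbb P(x_1|x_0,u_0)$, which is at most $1$. The flag has total probability $\kappa^2$. Given the flag and $u_0$, the state $x_1$ has law $\rho$.

If the flag is raised, the adversary continues with a strategy that is stealthy from $\rho$. Otherwise it uses one that is stealthy from $\delta_{x_1}$. An agent's inputs look passive even if it is told $u_0$, the flag and, in the second case, $x_1$. So the whole strategy is stealthy, and
$$b_{T+1}\ge\min\ell+\kappa^2s_T+(1-\kappa^2)b_T.\tag{8}$$
Subtract (8) from (7) and use $s_T\le a_T$. This gives $a_{T+1}-b_{T+1}\le\Delta+(1-\kappa^2)(a_T-b_T)$. Since $a_0=b_0=0$, we have $a_T-b_T\le\Delta/\kappa^2$ for all $T$.

In (2), $\inf_\phi\Lambda(\phi,m)$ equals $R(m)$ if each $u^i$ has law $\Pi_i$ given $c_i(z)$, and equals $-\infty$ otherwise. The frequencies of passive play satisfy these constraints, so a maximizer does too. Its stationary chain is then stealthy for $K=L+1$ steps, because $h^i_t$ is a function of $c_i(z_t)$ for $t\le L$. Thus $Kv_L\le a_K$.

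By concatenating nearly optimal strategies for $W_K(\delta_x)$, the adversary guarantees any number below $b_K/K$. We have $b_K/K\ge v_L-\Delta/(\kappa^2K)$, which proves existence and the bound.

For the algorithm, take $L=\lceil2/(\kappa^2\varepsilon)\rceil$. Maximize $R$ over $F_L$ under the linear constraints above, using lemma 3. ■

## VI. Limits of the Result

### A. Memory

**Theorem 4.** *For every $k\ge1$ and $3\le B<\infty$, there is a one-agent game with $\theta=1$ and $k2^k$ states in which $v_L-v\ge\varepsilon_L/9$ for all $L\ge k-1$.*

*Proof:* The state $(s,j)\in\{\pm1\}^k\times\mathbb Z_k$ is initially uniform. The vector $s$ never changes, and the phase $j$ advances by one at each step. The agent observes only $j$. Its passive policy is uniform on $\{\pm1\}$, and $\ell=\frac B2s_ju$.

If $s$ were known, the shift $\phi(u)=\frac B2(1-s_ju)$ would cancel $\ell$ and guarantee $0$. The strategy of theorem 2 does not depend on the initial law, so it guarantees $0$ from every initial state. Thus $v\le0$.

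First let $L+1=kr$ with $r$ odd. The $L$ inputs in the window and the current input fall into $k$ groups of $r$, according to phase. Define $m$ by taking $(s,j)$ uniform and drawing the groups independently. The group of phase $j'$ is uniform among sequences with majority $s_{j'}$.

A step removes the oldest input, which belongs to the group of the new phase. The law of each group is exchangeable, so $Dm=0$. The adversary can produce the law $\bar m$ in $L$ steps by drawing a window and playing it. Taking $\xi$ to be the sum of the laws of $(z_t,u_t)$ over those steps shows that $m\in F_L$.

Averaged over $s$, all $L+1$ inputs are independent and uniform. So $\Lambda(\phi,m)=R(m)$ for every $\phi$. Given $s$ and the window, the current input equals $s_j$ if the rest of its group is tied, and is uniform otherwise. A tie has probability
$$p=2^{-(r-1)}\binom{r-1}{(r-1)/2}\ge(2r)^{-1/2}.$$
Therefore $v_L\ge p(B/2-\log2)\ge B/(4\sqrt{2r})$.

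For general $L\ge k-1$, choose an odd $r$ with $L+1\le kr\le3(L+1)$. Since $v_L$ is nonincreasing in $L$, we get $v_L\ge\frac B4\sqrt{k/(6(L+1))}$. As $\log|\mathcal X|\le2k\log2$, this is at least $\varepsilon_L/9$. ■

### B. Running Time

Let $\mathcal C\subseteq\{\pm1\}^S$ be a concept class. Its *Littlestone dimension* $\mathrm{Ld}$ is the greatest depth of a complete binary tree, with nodes labeled by points of $S$, such that the signs along every branch are realized by a concept. It is at most $\log_2|\mathcal C|$, and some online predictor makes at most $\mathrm{Ld}$ mistakes on every realizable sequence [17].

Manurangsi [18, theorems 2 and 5] proved two lower bounds for explicitly given classes. Under the randomized Exponential Time Hypothesis (ETH), $\mathrm{Ld}$ has no constant-factor approximation in polynomial time. Under the Strongish Planted Clique Hypothesis, it has none in time $n^{o(\log n)}$. The latter hypothesis says that, for some $\delta>0$, a planted clique of size $M^\delta$ in a random $M$-vertex graph cannot be detected in time $M^{o(\log M)}$.

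**Theorem 5.** *Consider games with $\theta=1$ and $B<\infty$, with one agent that has binary inputs and one disturbance channel. Under the Strongish Planted Clique Hypothesis, $v$ cannot be approximated to within $B/40$ in time $n^{o(\log n)}$. Under randomized ETH, it cannot be so approximated in polynomial time.*

*Proof:* Given $\mathcal C$ and $d\ge1$, use a start state $*$ and states $(C,s,j)\in\mathcal C\times S\times\{1,\dots,d\}$. The agent has inputs $u\in\{\pm1\}$ and observes the state except for $C$. The disturbance has inputs $(C',s')\in\mathcal C\times S$. Both passive policies are uniform.

From $*$, the state moves to $(C',s',1)$. From $(C,s,j)$, it moves to $(C,s',j+1)$ if $j<d$, and to $*$ if $j=d$. The cost is $-Bd$ when $u\ne C(s)$, and zero otherwise. Take $B=\lceil16\log(2|\mathcal C||S|)\rceil$, so that $\mathrm{KL}(q\|\Pi)\le B/16$ always.

Suppose $\mathrm{Ld}\ge d$. In each round, the adversary draws a uniform branch of a tree of depth $d$. It loads a concept realizing the branch, and plays the branch's points and signs. At $*$ it draws $u$ uniformly. Every $u$ is then uniform given the agent's history, so $v\ge-B/16$.

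Suppose $\mathrm{Ld}\le d/4$. In each round, the agent runs the online predictor. It gives shift $0$ to the predicted sign and $B$ to the other sign, and uses no shift at $*$. Then $g$ is $-B/2$ on a correct prediction and $B/2$ on a mistake. A round consistent with $C$ costs at most $-Bd/4$. Any other round costs at most $Bd/2-Bd$. Rounds last $d+1\le2d$ steps, so $v\le-B/8$.

An approximation to within $B/40$ gives a test that accepts in the first case and rejects in the second. Run it for all $d\le\log_2|\mathcal C|$. Let $d^*$ be the largest $d$ accepted, or $0$ if there is none. Then $d^*/4\le\mathrm{Ld}\le d^*$. The games have polynomial size, so Manurangsi's bounds apply. ■

### C. The Price of the Adversary

**Theorem 6.** *For every fixed rational $\theta>1$, there are constants $\varepsilon>0$ and $B<\infty$ such that approximating $v$ to within $\varepsilon B$ is NP-hard. This holds for two agents and independent, identically distributed states.*

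*Proof:* For a graph with weighted edges, let $\gamma$ be the smallest fraction of the weight left uncut by a bipartition. By the inapproximability of Max-Cut [19], there is a constant $\gamma_0>0$ such that approximating $\gamma$ to additive error $\gamma_0$ is NP-hard.

Put $\delta=\theta-1$, $\lambda=\min(\delta,1)$ and $p=\lambda/(2\theta)$. To generate a state, draw an edge by weight and orient it at random as $(s,s')$. The state is $(s,s',+1)$ with probability $p$, and $(s,s,-1)$ otherwise. States are drawn afresh at each step, whatever the inputs. Agents 1 and 2 observe the first and second coordinates respectively. Call the third coordinate $e$.

Inputs are $\pm1$, passive policies are uniform, and $B_1=B_2=2b$. The cost is $-4\theta b$ if $u^2\ne eu^1$, and zero otherwise. Up to a constant, a shift has the form $\phi(u)=au$ with $|a|\le b$, and then $g=\theta au-\delta\log\cosh a$.

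We have $0\le\mathrm{KL}(q\|\Pi)\le\log4$ and $|a|-\log2\le\log\cosh a\le|a|$. So the largest expected stage cost that the adversary can obtain is within $\theta\log4$ of
$$\theta|a_1+ea_2|-\delta|a_1|-\delta|a_2|.$$
Let $G(a_1,a_2)$ be the expectation of this expression when each $a_i$ is a function of agent $i$'s vertex.

Given the past, every team strategy chooses such a pair of functions, and the adversary can reply optimally at each step. The team can also repeat the best pair forever. Hence $v$ exists and $|v-\min G|\le\theta\log4$.

We evaluate $\min G$ by threshold rounding, as in [20]. Let $[a]_r=\mathrm{sign}(a)\mathbf 1\{|a|>r\}$. Then
$$|a|=\int_0^b|[a]_r|\,dr,\qquad|a\pm a'|=\int_0^b\big|[a]_r\pm[a']_r\big|\,dr.$$
So $\min G$ is $b$ times the minimum over functions with values in $\{-1,0,1\}$. For such functions,
$$G+2\delta=\mathrm E_s\big[\theta(1-p)|a_1(s)-a_2(s)|+\delta(2-|a_1(s)|-|a_2(s)|)\big]+\frac\lambda2\,\mathrm E_{s,s'}|a_1(s)+a_2(s')|.$$

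Call $s$ *good* if $a_1(s)=a_2(s)\ne0$. The first bracket vanishes at good vertices. At all other vertices it is at least $2\lambda$, because $\theta(1-p)\ge1$.

Let $\beta$ be the probability that $s$ is not good, and extend the signs of the good vertices to a bipartition. Uncut edges with two good ends have weight at least $\gamma-2\beta$. Hence
$$G+2\delta\ge2\lambda\beta+\lambda(\gamma-2\beta)=\lambda\gamma,$$
with equality when $a_1=a_2$ is an optimal cut.

Thus $|v-b(\lambda\gamma-2\delta)|\le\theta\log4$. Take an integer $b\ge2\theta\log4/(\lambda\gamma_0)$ and $\varepsilon=\lambda\gamma_0/8$. Since $B=4b$, an approximation of $v$ to within $\varepsilon B$ determines $\gamma$ to within $\gamma_0$. ■

### D. Unbounded Shifts without Mixing

**Theorem 7.** *For one agent with $\theta=1$ and $B=\infty$, no algorithm distinguishes games in which the agent can guarantee $0$ from games in which the adversary can guarantee $1$.*

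*Proof:* It is undecidable whether a probabilistic automaton accepts some word with probability greater than $1/2$ [22]. We adapt the construction that Fijalkow, Kiefer and Shirmohammadi [21] used for trace refinement.

Let the automaton have alphabet $\Sigma$. A round begins with one step in which the automaton is initialized. Nature then draws uniform symbols from $\Sigma\cup\{\#\}$, one per step, until it draws $\#$. The automaton reads the letters. The agent sees the symbols and the starts of rounds, but not the automaton's state.

Inputs are $\pm1$, with a uniform passive policy. They affect the dynamics only at $\#$. If the automaton is then accepting and $u=-1$, the system enters a visible absorbing state. Otherwise a new round begins. The cost $\ell$ is $0$ in the absorbing state and $2$ elsewhere.

Suppose every word has acceptance probability at most $1/2$. The adversary plays passively except at $\#$. There, let $p$ be the acceptance probability of the word just read. It plays $+1$ if the automaton is accepting, and otherwise plays $+1$ with probability $(1/2-p)/(1-p)$. This strategy is stealthy and avoids absorption, so it guarantees $2-\log2>1$.

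Suppose instead that some word $w$ has acceptance probability $p>1/2$. The agent uses a nonzero shift only at the end of a round that spells $w$, where it arranges $g=-Au$ for a constant $A$. At that step,
$$g\le-A\,\mathbf 1\{\text{accepting}\}+A\,\mathbf 1\{\text{not accepting}\}+2A\,\mathbf 1\{\text{absorbed}\}.$$
A round spells $w$ with probability $\alpha=(|\Sigma|+1)^{-|w|-1}$ and has mean length $|\Sigma|+2$. The adversary cannot affect the symbols or the automaton's run. Choose $A$ with $\alpha A(2p-1)\ge2(|\Sigma|+2)$.

Then the expected sum of $\ell+g$ over a round, given the past, is at most $2A$ times the probability of absorption in that round. Absorption happens at most once, so the rounds begun before time $T$ contribute at most $2A$ in expectation. Cutting the last round short adds at most $A$. The KL term in (1) only lowers the cost. Hence $J_T\le3A/T$, and the agent guarantees $0$. ■

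## VII. Conclusions

The cancellation that makes an **LMG** linear remains useful under partial observation and decentralization. With bounded shifts and observed own inputs, it reduces the infinite-horizon problem, up to a small error, to a convex program over windows of logarithmic length. No condition on the dynamics or on communication is needed. The window length is optimal, the quasi-polynomial running time is conditionally optimal, and any fixed increase in the adversary's price makes approximation NP-hard.

Several questions remain open. We have not treated continuous state spaces, or passive policies that depend on hidden parts of the state. We also do not know whether the running time in theorem 3 can be made polynomial in $1/\varepsilon$.

## VIII. Appendix

**Lemma 1.** *Let $\pi^i=\Pi_i\otimes e^{\phi^i}$, $\pi=\prod_i\pi^i$ and $\Pi=\prod_i\Pi_i$, where $\Pi_i=\Pi_i(\cdot|y^i)$. For every distribution $q$ on $\mathcal U$,*
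$$\sum_i\mathrm{KL}(\Pi_i\|\pi^i)-\theta\,\mathrm{KL}(q\|\pi)=-\theta\,\mathrm{KL}(q\|\Pi)+\sum_i\mathrm E_q[g_i(\phi^i;y^i,u^i)].$$

*Proof:* We have $\log(\pi^i/\Pi_i)=\phi^i-\Psi_{\Pi_i}[\phi^i]$. Hence
$$\mathrm{KL}(\Pi_i\|\pi^i)=\Psi_{\Pi_i}[\phi^i]-\mathrm E_{\Pi_i}[\phi^i],\qquad \mathrm{KL}(q\|\pi)=\mathrm{KL}(q\|\Pi)-\sum_i\big(\mathrm E_q[\phi^i]-\Psi_{\Pi_i}[\phi^i]\big).$$
Substituting these gives the identity. ■

**Lemma 2.** *For every $m\in F_L$, the adversary has a strategy that ignores the shifts, and a randomized stopping time $\tau$ of finite mean, such that $z_\tau\sim\bar m$. For every window-$L$ controller $\phi$,*
$$\lim_T\ \sup J_T=\max_{m\in F_L}\Lambda(\phi,m).$$

*Proof:* Take $\xi\ge0$ with $\bar m+D\xi=\tilde\mu$, and put $s=\bar m+\bar\xi$. At $z$, stop with probability $\bar m(z)/s(z)$, and otherwise play $q=\xi(\cdot|z)$. If $s(z)=0$, stop.

Let $Q$ be the substochastic kernel of the process before it stops. The constraint on $\xi$ reads $s=\tilde\mu+sQ$. Iterating gives $\sum_t\tilde\mu Q^t\le s$. Thus $\tau$ has finite mean and $\Pr(z_\tau=z)\le\bar m(z)$. Both sides sum to one, so they are equal. If the adversary continues with $q=m(\cdot|z)$, then $J_T\to\Lambda(\phi,m)$. This proves the lower bound.

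For the upper bound, take any adversary strategy. Let $m_t$ be the law of $(z_t,u_t)$, and let $m^T=\frac1T\sum_{t<T}m_t$. Then $m^T(\cdot|z)$ is the average of $q_t$ over visits to $z$. Convexity of KL gives $J_T\le\Lambda(\phi,m^T)$.

Since $Dm_t=\bar m_t-\bar m_{t+1}$, we have $\|Dm^T\|_1\le2/T$ and
$$\tilde\mu-\bar m^T=D\Big(\frac1T\sum_{r<T}\sum_{t<r}m_t\Big).$$
The cone $\{D\xi:\xi\ge0\}$ is finitely generated, hence closed. So every limit point of $m^T$ lies in $F_L$, even if the strategy varies with $T$. In particular, $F_L$ is nonempty. Continuity of $\Lambda$ completes the proof. ■

**Lemma 3.** *For $\theta\le1$ and $B<\infty$, the number $v_L$ and a minimizing $\phi$ can be found to objective accuracy $\eta\in(0,1)$ in time polynomial in $n$, $|\mathcal Z|$ and $\log(1/\eta)$. The same holds for the maximum of $R$ over a nonempty subset of $F_L$ defined by rational linear equations of polynomial size.*

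*Proof:* By Gibbs' inequality,
$$R(m)=\inf_r\ \mathrm E_m\Big[\ell+\theta\log\frac{\Pi(u|x)}{r(u|z)}\Big],$$
where $r$ ranges over positive stochastic kernels. Restrict to $r\ge\eta/(4|\mathcal U|)$. Mixing $m(\cdot|z)$ with the uniform distribution shows that this raises the infimum by at most $-\log(1-\eta/4)\le\eta/2$.

By the minimax theorem, it now suffices to minimize
$$(\phi,r)\ \mapsto\ \max_{m\in F_L}\ \mathrm E_m\Big[\ell+\theta\log\frac\Pi r+\sum_ig_i\Big].$$
This function is an upper bound on $\max_m\Lambda(\phi,m)$. It is convex on a product of boxes and simplices. The logarithms of its Lipschitz constant and of the diameter of its domain are polynomially bounded.

Evaluating it to a given precision is a linear program in $(m,\xi)$, after rounding the coefficients. The ellipsoid method [23] therefore minimizes it to accuracy $\eta/2$ in the stated time. For the second claim, omit $\phi$ and the terms $g_i$, and add the equations to the linear program. ■
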